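# An adaptive setup of nearly linear cost for operators spectrally equivalent to an unknown H-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric positive definite systems whose matrix $A$, of order $n$, is available only through products with vectors. We assume that $A$, or its inverse, is spectrally within a factor $\gamma$ of some symmetric H-matrix, for instance an M-matrix. The graph of that matrix, its entries and the positive vector needed for a row-sum criterion are all unknown. The inputs are $\gamma$ and bounds of ratio $\bar\kappa$ on the spectrum of $A$. With $\ell$ of order $\log(2n\bar\kappa)$, we give a randomized setup that builds, with high probability, a sparse preconditioner with condition number $O(\gamma\ell^{10})$. In exact arithmetic, it uses $\gamma^{5/2}\ell^{O(1)}$ products with $A$ and $\gamma^3\ell^{O(1)}n$ further operations. The row-sum vector is updated from the sum of squares of test vectors, and we prove that $O(\ell)$ updates suffice in each fitting attempt. Examples show that neither a prescribed row-sum vector nor deterministic test vectors can give such a result.

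**keywords:** preconditioning, adaptive algebraic multilevel methods, row-sum criterion, H-matrices, matrix-free methods.

**AMS classification:** 65F08, 65F10, 65N55, 68W20.

## 1 Introduction

Algebraic multilevel methods for a symmetric positive definite (SPD) system

$$Au=b \tag{1.1}$$

eliminate a first block of unknowns approximately, and then continue with a sparse substitute for the Schur complement. Notay [19] showed that an accurate inverse of the pivot block $A_{11}$ is not enough for this to work. With a fixed number of Jacobi steps, the two-level condition number can grow like $h^{-4}$. He also gave the remedy. If $A$ is an M-matrix and $x$ is a positive vector with $Ax\ge0$, then modified incomplete factorizations and compensated inverses that preserve the row-sums weighted by $x$ are stable.

This remedy requires an M-matrix, its entries and the vector $x$. Many operators only *resemble* an M-matrix. Examples are high order finite element matrices in an arbitrarily scaled basis, their dense Schur complements, and operators that are applied by a fast algorithm and never assembled. We ask whether the existence of a spectrally equivalent M-matrix is by itself sufficient for a fast solver.

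We allow off-diagonal entries of either sign. Let $\mathcal H$ be the cone of matrices

$$H=\sum_e v_ev_e^t,\qquad\text{each } v_e \text{ having at most two nonzero entries.} \tag{1.2}$$

By [2], these are exactly the symmetric matrices with nonnegative diagonal such that $XHX$ is weakly diagonally dominant for some $X=\operatorname{diag}(x)$ with $x>0$. We call them H-matrices, and we call $x$ a row-sum vector. Every SPD M-matrix is in $\mathcal H$. Gaussian elimination preserves diagonal dominance, so Schur complements of SPD members of $\mathcal H$ are in $\mathcal H$. Our assumption is that, for some unknown $H\in\mathcal H$,

$$\text{(a)}\quad H\preceq A\preceq\gamma H \qquad\text{or}\qquad \text{(b)}\quad H\preceq A^{-1}\preceq\gamma H , \tag{1.3}$$

where $\preceq$ is the order of quadratic forms.

Adaptive and bootstrap multigrid methods [4, 5, 18] were designed to discover unknown smooth vectors by testing the current solver. To our knowledge, no nearly linear bound on their total work is known under (1.3). Such bounds do exist for diagonally dominant matrices with known entries [16, 21], and for M-matrices with known entries [1, 6, 17]. They also exist for scalar finite element problems with known mesh and coefficients [3].

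Two works are closest to ours.

- Jambulapati, Li, Musco, Shiragur, Sidford and Tian [12] treat matrices that are equivalent to an unknown graph Laplacian, and exact inverses of symmetric M-matrices. Their cost is of order $n^2$, up to logarithmic factors.
- Jambulapati, Li and Tian [13] treat an exact graph Laplacian given through products. For a polynomially bounded spectrum, they obtain an approximation factor $n^{o(1)}$ with $n^{o(1)}$ products and $n^{1+o(1)}$ operations.

For graph Laplacians the row-sum vector is known in advance.

We prove that (1.3) alone suffices. Given $\gamma$ and bounds of ratio $\bar\kappa$ on the spectrum, a randomized setup returns a sparse preconditioner whose condition number is $\gamma$ times a polylogarithm of $n\bar\kappa$. For bounded $\gamma$, it needs polylogarithmically many products and nearly linear further work. Even for exact Laplacians, this replaces the factors $n^{o(1)}$ of [13] by polylogarithms. The result concerns exact arithmetic, and the powers of the logarithm are large. We make no claim about practical efficiency.

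Several ingredients are borrowed. Continuation in a diagonal shift and matrix exponential weights are used in [12, 13], and randomly shifted grids with implicitly stored cliques are used in [13]. The use of one random vector per step goes back to [14]. The trace potential of Section 4.1 comes from filtering methods in robust statistics [7]. The new parts are a splitting procedure that loses only logarithmic factors, and the update of the row-sum vector in Theorem 4.3.

Section 2 gives two examples on which simpler setups fail. Section 3 states the main theorem and reduces the eigenvalue bounds to the fitting of one test vector. That problem is solved in Section 4. The proof is completed in Section 5, and Section 6 gives examples.

## 2 Standard setups

**A prescribed row-sum vector.** Let $L$ be the five point Dirichlet matrix on a square grid with $n$ nodes. Give weight 7 to the horizontal edges of the even grid lines, and weight 1 to all other edges. Let $X$ be diagonal, with entry 1 on odd lines and 2 on even lines. Then $A=X^{-1}LX^{-1}$ is an M-matrix with constant diagonal, and $\kappa(A)=O(n)$.

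Choose a grid function $0\le\phi\le1$ that equals 1 on the central quarter and satisfies $\phi^tL\phi=O(1)$. Put $u=X\phi$ and $u'=\min(u,1)$.

A diagonally dominant SPD matrix $B$ has a quadratic form that is a nonnegative combination of terms $u_i^2$ and $(u_i\pm u_j)^2$. Hence $u'^tBu'\le u^tBu$. On the other hand, $u^tAu=O(1)$, whereas $u'^tAu'\ge cn$ because $X^{-1}u'$ alternates between $1$ and $1/2$ in the centre. Therefore

$$\kappa(B^{-1}A)\ge c'n .$$

So no diagonally dominant matrix improves the order of the condition number, although (1.3a) holds with $\gamma=1$.

**Deterministic test vectors.** Suppose that a deterministic setup returns a matrix $M$ after at most $n-2$ products. Answer every product as the identity would, and choose orthonormal vectors $w,w'$ orthogonal to all the queries. For $0<\delta<1$, the matrices

$$A=I-(1-\delta)ww^t,\qquad A'=I-(1-\delta)w'w'^t$$

are both consistent with the answers. They belong to $\mathcal H$, because

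$$I-ww^t=\sum_{i<j}(w_je_i-w_ie_j)(w_je_i-w_ie_j)^t .$$

Since $\kappa(M^{-1}A)\,\kappa(M^{-1}A')\ge\kappa(A^{-1}A')=\delta^{-2}$, at least one of the two condition numbers is not reduced by $M$. Randomization is therefore necessary.

## 3 Eigenvalue bounds

We scale $A$ so that $I\preceq A\preceq\bar\kappa I$. Let $N=2^\ell$ be the least power of two that is at least $\max(n,4\bar\kappa,N_0)$, where $N_0$ is a sufficiently large absolute constant. We may assume $\gamma\le\bar\kappa$, since a multiple of $I$ satisfies (1.3) with $\gamma=\bar\kappa$. Real arithmetic, comparisons, elementary functions, integer parts and draws of uniform or normal numbers have unit cost.

**Theorem 3.1** *Let $I\preceq A\preceq\bar\kappa I$ be accessible through products with vectors. Assume (1.3a) or (1.3b), where $\bar\kappa$, $\gamma$ and the case are given but $H$ is not. There is a randomized algorithm that uses*

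$$\gamma^{5/2}\ell^{O(1)}\ \text{products with } A\qquad\text{and}\qquad\gamma^3\ell^{O(1)}n\ \text{further operations},$$

*and that returns the following with probability at least $1-1/N$.*

1. *An SPD matrix $\widetilde H\in\mathcal H$ with $O(n\ell)$ nonzero entries, and a row-sum vector for it. It satisfies $\kappa(\widetilde H^{-1}A)=O(\gamma\ell^{10})$ in case (a), and $\kappa(\widetilde HA)=O(\gamma\ell^{10})$ in case (b).*
2. *An SPD preconditioner $M$ such that $\kappa(M^{-1}A)=O(\gamma\ell^{10})$ and $M^{-1}$ can be applied in $n\ell^{O(1)}$ operations.*

*All implied constants are absolute.*

The conjugate gradient method then solves (1.1) to relative energy error $\varepsilon$ in $O(\gamma^{1/2}\ell^5\log(2/\varepsilon))$ iterations.

We call an event *negligible* if its probability, conditional on the preceding computation, is $O(N^{-5})$. The whole algorithm involves $\gamma\ell^{O(1)}$ such events, so their union has probability at most $1/N$. All statements below are understood outside these events. A routine that exceeds its operation bound is aborted.

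Until Section 5 we work with an SPD matrix $G$ such that

$$I\preceq G\preceq NI. \tag{3.1}$$

A *call* is either a product with $G^{-1}$ or the draw of a centred normal vector $\xi$ with covariance $G^{-1}$. For the analysis we write $\xi=G^{-1/2}g$, with $g$ standard normal. We also write $\|v\|_G^2=v^tGv$.

A *fitting procedure with ratio* $\alpha\ge1$ takes a vector $y\ne0$ and returns a sum $\Delta$ of $O(n\ell)$ terms of the form (1.2) such that

$$\Delta\preceq G,\qquad \alpha\,y^t\Delta y\ \ge\ \omega(y):=\sup\{y^tH'y:\ H'\in\mathcal H,\ H'\preceq G\}. \tag{3.2}$$

**Theorem 3.2** *Assume (3.1), and let $H\preceq G\preceq\gamma H$ for some $H\in\mathcal H$. Put $\eta=(160\,\alpha\gamma\ell)^{-1}$ and $T=\lceil48\ell/\eta\rceil$. Then $T$ uses of a fitting procedure with ratio $\alpha$, together with $O(T^2)$ calls and $O(T^3n\ell)$ operations, give a matrix $B=I+T^{-1}\sum_{k=1}^T\Delta_k$ such that*

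$$\frac{\eta}{48}\,G\preceq B\preceq2G. \tag{3.3}$$

**Proof** Let $f$ be the Taylor polynomial of degree $4T$ of $e^{-\lambda/2}$. The remainder formula gives

$$\tfrac12e^{-\lambda}\le f(\lambda)^2\le2e^{-\lambda}\qquad(0\le\lambda\le T).$$

Let $B_k=\Delta_1+\dots+\Delta_k$, with $B_0=0$. We obtain $\Delta_{k+1}$ by fitting the vector

$$y=f(G^{-1}B_k)\,\xi ,$$

with a fresh $\xi$. Put

$$S=G^{-1/2}B_kG^{-1/2},\qquad Y=G^{-1/2}\Delta_{k+1}G^{-1/2},\qquad\Psi_k=\operatorname{tr}e^{-S}.$$

Then $0\preceq S\preceq TI$ and $0\preceq Y\preceq I$. The Golden–Thompson inequality gives

$$\Psi_{k+1}\le\operatorname{tr}(e^{-S}e^{-Y})\le\Psi_k-\tfrac12\operatorname{tr}(e^{-S}Y). \tag{3.4}$$

The vector $y$ has covariance $\Sigma=G^{-1/2}f(S)^2G^{-1/2}$. For a fixed pair of indices, the supremum of $(v^ty)^2/v^t\Sigma v$ over the vectors supported on that pair is a chi-square variable with two degrees of freedom. Outside a negligible event, it is at most $10\ell$ for every pair. Thus, although $\Delta_{k+1}$ depends on $y$,

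$$y^t\Delta_{k+1}y\le10\ell\operatorname{tr}(\Sigma\Delta_{k+1})=10\ell\operatorname{tr}(f(S)^2Y)\le20\ell\operatorname{tr}(e^{-S}Y). \tag{3.5}$$

The variable $y^tGy=g^tf(S)^2g$ has mean at least $\Psi_k/2$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $y^tGy\ge\Psi_k/4$ with conditional probability at least $1/12$. In that event, (3.2) gives

$$y^t\Delta_{k+1}y\ge\frac{y^tHy}{\alpha}\ge\frac{\Psi_k}{4\alpha\gamma},$$

and (3.4), (3.5) give $\Psi_{k+1}\le(1-\eta)\Psi_k$.

By the Chernoff bound, this happens in at least $T/24$ steps, except with the negligible probability $e^{-T/96}$. Moreover $\Psi_k$ never increases, and $\Psi_0=n$. Hence

$$\lambda_{\min}(G^{-1}B_T)\ge-\ln\Psi_T\ge\frac{\eta T}{24}-\ell\ge\frac{\eta T}{48}.$$

The upper bound in (3.3) follows from $I\preceq G$ and $\Delta_k\preceq G$. Each step uses $4T$ products with $G^{-1}$ and with $B_k$, and $B_k$ has $O(Tn\ell)$ terms. This gives the stated cost. ∎

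## 4 Fitting a test vector

In this section we construct a fitting procedure with $\alpha=O(\ell^9)$. We normalize $y$ to Euclidean norm $|y|=1$ and fix a target value $\tau\in[1/N,N]$.

To a vector $x$ with entries in $[N^{-2},N^2]$ we associate the $2n+1$ points

$$\mathcal P(x)=\{0\}\cup\{\pm e_i/x_i:\ 1\le i\le n\}.$$

Nonnegative combinations of the matrices $(p-q)(p-q)^t$, with $p,q\in\mathcal P(x)$, are the H-matrices with row-sum vector $x$. The difference $v=p-q$ of two distinct points satisfies

$$N^{-2}\le|v|\le2N^2. \tag{4.1}$$

There are up to $3N^2$ pairs of points, so we cannot afford to list them.

### 4.1 Splitting groups of points

Fix $s>0$, and put $\rho=s/\sqrt{512\tau}$. Sort the points into the bins

$$P_k=\{p:\ ks/2\le y^tp<(k+1)s/2\}.$$

A *group* $(P,Q)$ consists of two disjoint nonempty sets of points, and it represents all the pairs in $P\times Q$. We start from the groups $(P_k,P_{k+j})$ with $j=2,3,4$ and both sides nonempty. They have three properties:

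- their sides contain $O(n)$ points in total, and no pair is represented twice;
- every represented pair satisfies $|y^tv|\ge s/2$;
- every pair with $s\le|y^tv|<2s$ is represented.

Let $E$ be the set of pairs currently represented, and let $L=\sum_Evv^t$. The contribution of one group to $L$ is

$$|Q|\sum_Ppp^t+|P|\sum_Qqq^t-\Big(\sum_Pp\Big)\Big(\sum_Qq\Big)^t-\Big(\sum_Qq\Big)\Big(\sum_Pp\Big)^t .$$

A product with $L$ therefore costs $O(n)$ operations.

Put $m=16\ell$ and $r=(24m+17)\ell$. A *run* repeats the following round while $E\ne\emptyset$, at most $r$ times.

1. Compute $z=(G^{-1}L)^m\xi$ with a fresh $\xi$, and normalize it to $\|z\|_G=1$. The vector $Gz$ is known from the last product. Put $\theta=z^tLz$.
2. If $\theta\le64|E|\rho^2$, stop and *accept* the matrix $L/(2\theta)$.
3. Otherwise cut the real line into intervals of length $\rho$, with a uniformly random shift. Split each group according to the interval that contains $z^tp$, and discard the new groups that have an empty side.

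Step 3 only removes pairs, and it does not increase the total size of the groups.

**Lemma 4.1** *A run either ends with $E=\emptyset$, or accepts a matrix $\Delta_0$ such that $\Delta_0\preceq G$ and $y^t\Delta_0y\ge\tau$.*

**Proof** Let $Y=G^{-1/2}LG^{-1/2}$ have largest eigenvalue $\lambda$. Then

$$\theta=\frac{g^tY^{2m+1}g}{g^tY^{2m}g}.$$

Outside a negligible event, $|g|^2\le N^6$ and the component of $g$ along a leading eigenvector has modulus at least $N^{-5}$. Since $(2/3)^{2m}N^{16}\le1/4$, the eigenvalues below $2\lambda/3$ contribute at most a quarter of the denominator. Hence $\theta\ge\lambda/2$. An accepted matrix therefore satisfies $\Delta_0\preceq G$, and

$$y^t\Delta_0y\ge\frac{|E|s^2}{8\theta}\ge\frac{s^2}{512\rho^2}=\tau .$$

To bound the number of rounds, let $\Phi=\operatorname{tr}Y^{2m+1}$, and set $\Phi=0$ after an acceptance. Use primes for the quantities after step 3. Then $0\preceq Y'\preceq Y$. Let $w_j$ be orthonormal eigenvectors of $Y'$, with eigenvalues $\lambda_j'$. Jensen's inequality gives

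$$w_j^tY^{2m}w_j\ge(w_j^tYw_j)^{2m}\ge(\lambda_j')^{2m}.$$

Multiply by $\lambda_j'$ and sum over $j$. With $a_v=Y^mG^{-1/2}v$, we obtain

$$\Phi'\le\operatorname{tr}(Y^{2m}Y')=\sum_{E'}|a_v|^2,\qquad\Phi=\sum_E|a_v|^2 . \tag{4.2}$$

Every surviving pair has $|z^tv|<\rho$, and step 3 is performed only if $\theta>64|E|\rho^2$. The numbers $z^tv$ are proportional to the numbers $a_v^tg$, so

$$\sum_{E'}(a_v^tg)^2\le\frac1{64}\sum_E(a_v^tg)^2 .$$

Let $\chi_v$ be the indicator of the event $|a_v^tg|<|a_v|/4$. Its mean is at most $1/4$, and $|a_v|^2\le\chi_v|a_v|^2+16(a_v^tg)^2$. Thus (4.2) implies

$$\Phi'\le\sum_E\chi_v|a_v|^2+\frac14\sum_E(a_v^tg)^2 .$$

This inequality also holds after an acceptance. The conditional mean of its right-hand side is at most $\Phi/2$.

By (3.1) and (4.1), as long as the run has not stopped,

$$N^{-5(2m+1)}\le\Phi\le N^{7(2m+1)} .$$

By Markov's inequality, the probability that it has not stopped after $r$ rounds is at most $2^{-r}N^{12(2m+1)}=N^{-5}$. ∎

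### 4.2 A prescribed row-sum vector

**Lemma 4.2** *Given $x$, one obtains with $\ell^{O(1)}$ calls and $n\ell^{O(1)}$ operations one of the following.*

*(i) A sum $\Delta$ of $O(n\ell)$ terms of the form (1.2), with $\Delta\preceq G$ and $y^t\Delta y\ge\tau/3$.*

*(ii) The diagonal of a matrix $U\succeq\tau N^{-2}I$ such that, with an absolute constant $c_0\ge1$,*

$$\operatorname{tr}(GU)\le c_0\ell^8\tau,\qquad|y^t(p-q)|\le\|p-q\|_U\quad\text{for all }p,q\in\mathcal P(x). \tag{4.3}$$

**Proof** For each power of two $s$ in $[N^{-4},2N^2]$, perform $7\ell$ independent runs.

Suppose first that some run accepts a matrix $\Delta_0$. Each of its groups is a complete bipartite graph, in which all edges have the same effective resistance. Sample $O((|P|+|Q|)\ell)$ of its edges uniformly, and reweight them so that the mean is preserved. By effective resistance sampling [20] with the matrix Chernoff bound [23], the sampled Laplacian lies between $1/2$ and $3/2$ times the original one. These bounds persist under the substitution $u\mapsto(p^tu)_p$. After multiplication by $2/3$ we get $\Delta_0/3\preceq\Delta\preceq\Delta_0$, which is (i).

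Otherwise, every run removes all its pairs. Put

$$U=\tau N^{-2}I+8192\,r^2\tau\sum zz^t ,$$

where the sum is over all rounds of all runs. The sum has $O(\ell^4)$ terms, each with $\|z\|_G=1$. Also $r^2=O(\ell^4)$ and $\operatorname{tr}G\le N^2$. This proves the trace bound.

Now let $v=p-q\ne0$. If $|y^tv|<N^{-4}$, the first term of $U$ already gives (4.3), by (4.1). Otherwise $s\le|y^tv|<2s$ for one of our values of $s$, and the pair is initially represented in each of the corresponding runs.

Given $z$, step 3 removes the pair with probability at most $|z^tv|/\rho$. So, within one run, the probability that it is removed in a round with $|z^tv|<\rho/(2r)$ is at most $1/2$. The probability that this occurs in all $7\ell$ runs is at most $N^{-7}$, and the union over all pairs is negligible. Hence some test vector satisfies

$$(z^tv)^2\ge\frac{\rho^2}{4r^2}=\frac{s^2}{2048\,r^2\tau}\ge\frac{(y^tv)^2}{8192\,r^2\tau},$$

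which proves (4.3). ∎

### 4.3 Updating the row-sum vector

Outcome (ii) only concerns matrices with row-sum vector $x$, and Section 2 shows that these may all be useless. However, the diagonal of $U$ indicates how $x$ should be changed.

**Theorem 4.3** *Under (3.1), there is a fitting procedure with ratio $\alpha=O(\ell^9)$ that uses $\ell^{O(1)}$ calls and $n\ell^{O(1)}$ operations.*

**Proof** An *attempt* with target $\tau$ applies Lemma 4.2 for $k=0,1,\dots,6\ell+1$, and succeeds as soon as outcome (i) occurs. For $k=0$ we take $x=(1,\dots,1)^t$. If the previous outcomes were $U_0,\dots,U_{k-1}$, we take

$$x_i=\sqrt{(V_k)_{ii}},\qquad V_k=U_0+\dots+U_{k-1}. \tag{4.4}$$

This choice is admissible because, for $1\le k\le6\ell+2$ and $N\ge N_0$,

$$N^{-3}\le(V_k)_{ii}\le\operatorname{tr}(GV_k)\le(6\ell+2)c_0\ell^8\tau\le N^3 . \tag{4.5}$$

Suppose that the attempt fails, and let $V=V_{6\ell+2}$. We claim that

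$$(y^tv)^2\le5\,v^tVv\qquad\text{for every }v\text{ with at most two nonzero entries.} \tag{4.6}$$

Applying (4.3) with $k=0$, $p=e_i$ and $q=0$ gives $y_i^2\le(U_0)_{ii}$. This settles the vectors with one nonzero entry.

Let $v$ be supported on $\{i,j\}$. By (4.5), $(V_k)_{ii}$ cannot double at each of the steps $k=1,\dots,6\ell+1$. Fix a step with $(U_k)_{ii}\le(V_k)_{ii}$. Using the vector $x$ of that step, write

$$v=ap-bq,\qquad a,b\ge0,\quad p=\pm e_i/x_i,\quad q=\pm e_j/x_j .$$

By (4.4), $\|p\|_{V_k}=\|q\|_{V_k}=1$. The triangle inequality then gives

$$|a-b|\le\|v\|_{V_k}.$$

Furthermore, $|y^tp|\le1$ and $\|p\|_{U_k}\le1$. Since $v=b(p-q)+(a-b)p$, it follows from (4.3) that

$$\begin{aligned}|y^tv|&\le\|b(p-q)\|_{U_k}+|a-b|\\&\le\|v\|_{U_k}+2|a-b|\\&\le\|v\|_{U_k}+2\|v\|_{V_k}\ \le\ \sqrt5\,\|v\|_{V_{k+1}} .\end{aligned}$$

This proves (4.6).

Let $H'\in\mathcal H$ satisfy $H'\preceq G$. Summing (4.6) over the terms of $H'$ gives

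$$y^tH'y\le5\operatorname{tr}(H'V)\le5\operatorname{tr}(GV).$$

A failed attempt therefore shows that

$$\omega(y)\le\alpha_0\tau,\qquad\alpha_0=5(6\ell+2)c_0\ell^8 . \tag{4.7}$$

Now make attempts with $\tau=N,N/2,\dots,1/N$, until one succeeds. By (3.1), $1\le\omega(y)\le N$. Since $\alpha_0<N$, (4.7) shows that some attempt does succeed.

If it is the first one, then $\omega(y)\le N\le3\,y^t\Delta y$. Otherwise the attempt with target $2\tau$ failed, so $\omega(y)\le2\alpha_0\tau\le6\alpha_0\,y^t\Delta y$. Thus (3.2) holds with $\alpha=6\alpha_0$. ∎

Different test vectors $y$ may be fitted with different row-sum vectors. This causes no difficulty, because $\mathcal H$ is closed under addition.

## 5 The complete setup

### 5.1 Factorization of the fitted matrix

We write $K\approx K'$ if $c^{-1}K\preceq K'\preceq cK$ for a known absolute constant $c$. We use the following published result.

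*Let $K$ be a strictly diagonally dominant symmetric M-matrix of order at most $2n$, with $\nu$ nonzero entries. In $(\nu+n)\ell^{O(1)}$ operations, and outside a negligible event, one can compute a diagonally dominant M-matrix $K'\approx K$ with $O(n\ell)$ nonzero entries. At the same cost, one can compute an operator $C$ with $CC^t\approx K^{-1}$ such that $C$ and $C^t$ are applied in $n\ell^{O(1)}$ operations.*

This combines spectral sparsification ([20]; see [8, Theorem 2.2] for a cost independent of the weights) with the approximate Cholesky factorization of [16]. Both are applied to the Laplacian obtained by adding a ground node to $K$. The factorization preserves the zero row-sums of that Laplacian. A related multilevel block factorization is given in [15].

**Lemma 5.1** *Let $B\preceq2NI$ be given as $I$ plus $\nu$ terms of the form (1.2). In $(\nu+n)\ell^{O(1)}$ operations one can compute:*

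- *a matrix $F$ with $O(n\ell)$ columns, each with at most two nonzero entries, such that $FF^t\approx B$;*
- *a row-sum vector for $FF^t$;*
- *an operator $C$ with $CC^t\approx B^{-1}$, such that $C$ and $C^t$ are applied in $n\ell^{O(1)}$ operations.*

**Proof** The first step follows the scaling method of [1]. Let $\bar B$ be obtained from $B$ by replacing each off-diagonal entry by minus its modulus. For $u\ge0$, the form $u^t(\bar B-I)u$ is at least the sum of the squares $(|a|u_i-|b|u_j)^2$ over the vectors $ae_i+be_j$ that make up $B-I$. Replacing a general $u$ by its entrywise modulus does not increase this form. Hence $\bar B\succeq I$, and $\bar B$ is an M-matrix.

Consider $\bar B+\sigma I$ for $\sigma=2N^2,N^2,\dots,2,1,0$. The first of these matrices is strictly diagonally dominant, and consecutive ones are spectrally within a factor 2.

Suppose that a positive diagonal scaling makes one of them strictly diagonally dominant. The cited factorization then gives a preconditioner with bounded condition number for the next one, $\bar B+\sigma I$. In $O(\ell)$ iterations we solve

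$$(\bar B+\sigma I)x=(1,\dots,1)^t$$

with residual norm at most $1/2$. Then $(\bar B+\sigma I)x>0$. Since the inverse is entrywise nonnegative, $x>0$, and this provides the next scaling. At the end $\bar Bx>0$, so $XBX$ is strictly diagonally dominant.

Write $XBX=K_-+K_+$, where $K_+$ holds the positive off-diagonal entries. As in [10], put

$$K=\begin{pmatrix}K_-&-K_+\\-K_+&K_-\end{pmatrix},\qquad J=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.$$

Then $K$ is a strictly diagonally dominant M-matrix, and $KJ=J\,XBX$. Therefore

$$B=X^{-1}J^tKJX^{-1},\qquad B^{-1}=XJ^tK^{-1}JX .$$

Apply the cited result to $K$. The second identity gives $C$. The matrix $J^tK'J$ is a nonnegative combination of $O(n\ell)$ terms $e_ie_i^t$ and $(e_i\pm e_j)(e_i\pm e_j)^t$. So the first identity gives $F$, with row-sum vector $x$. ∎

### 5.2 Polynomial acceleration and continuation

**Proof of Theorem 3.1** Put

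$$A_j=A+\mu_jI,\qquad\mu_j=2^{-j}\bar\kappa,\qquad 0\le j\le j_*=\lceil\log_2\bar\kappa\rceil+1 .$$

Then $I\preceq A_j\preceq2\bar\kappa I$. Consecutive matrices are within a factor 2, and so are $A_{j_*}$ and $A$.

We construct operators $C_j$ such that the spectrum of $C_jC_j^tA_j$ lies in a known positive interval whose endpoints have ratio $O(\gamma\ell^{10})$. We start with $C_0=I$.

Given $C=C_{j-1}$, the spectrum of $CC^tA_j$ lies in a known interval $[a,b]$ with $b/a=O(\gamma\ell^{10})$. There is a polynomial $\varphi$ of degree $\gamma^{1/2}\ell^{O(1)}$ such that

$$\tfrac12\le\lambda\,\varphi(\lambda)^2\le1\qquad(a\le\lambda\le b).$$

Indeed, $\sqrt{3/(4\lambda)}$ is analytic and of size $O(a^{-1/2})$ inside the ellipse with foci $a,b$ that passes through $a/2$. Its Chebyshev interpolant of degree $O(\sqrt{b/a}\,\log(2b/a))$ therefore has relative error at most $1/10$ [22, Theorem 8.2].

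Let $W=\varphi(CC^tA_j)\,C$. Then $WW^tA_j=\varphi(CC^tA_j)^2\,CC^tA_j$, so

$$\tfrac12A_j^{-1}\preceq WW^t\preceq A_j^{-1}. \tag{5.1}$$

In case (a), define

$$G=(WW^t)^{-1},\qquad H_j=H+\mu_jI .$$

In case (b), define

$$G=2\bar\kappa\,(A_jWW^tA_j)^{-1},\qquad H_j=2\bar\kappa\,(H^{-1}+\mu_jI)^{-1}.$$

The latter $H_j$ is also in $\mathcal H$. It is a multiple of a Schur complement of an SPD H-matrix of order $2n$, because

$$u^t(H^{-1}+\mu I)^{-1}u=\min_w\big(w^tHw+\mu^{-1}|u-w|^2\big). \tag{5.2}$$

In both cases, (1.3) and (5.1) give

$$I\preceq G\preceq4\bar\kappa I,\qquad H_j\preceq G\preceq2\gamma H_j .$$

Moreover $G^{-1}=RR^t$, with $R=W$ in case (a) and $R=A_jW/\sqrt{2\bar\kappa}$ in case (b). Both kinds of call can thus be carried out exactly. Each costs $\gamma^{1/2}\ell^{O(1)}$ products with $A$, $C$ and $C^t$.

Apply Theorem 3.2 with $2\gamma$ in place of $\gamma$, using the fitting procedure of Theorem 4.3. This gives $B$ with $\kappa(G^{-1}B)=O(\gamma\ell^{10})$. Next apply Lemma 5.1 to $B$. Take for $C_j$ the operator $C$ of that lemma in case (a), and the matrix $F$ in case (b).

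By (3.3) and (5.1), the spectrum of $C_jC_j^tA_j$ lies in a known interval of ratio $O(\gamma\ell^{10})$. The constant does not depend on $j$, because (5.1) does not depend on the quality of $C_{j-1}$.

At the last step, return $\widetilde H=FF^t$ with its row-sum vector, and $M^{-1}=C_{j_*}C_{j_*}^t$.

There are $O(\ell)$ steps, and $T=O(\gamma\ell^{11})$. Each step makes $\gamma^2\ell^{O(1)}$ calls and $\gamma^3\ell^{O(1)}n$ other operations. This gives the stated cost. ∎

If $H$ is known to be an M-matrix, then $\widetilde H$ can be made an M-matrix too. It suffices to restrict (1.2) throughout to vectors whose two entries have opposite signs or include a zero. One then omits the points $-e_i/x_i$ in Section 4 and the doubling in Lemma 5.1.

## 6 Examples

Assumption (1.3) is unchanged by permutations and nonsingular diagonal scalings of the unknowns. A scaling affects the cost only through $\log\bar\kappa$.

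**Finite elements.** Discretize $-\nabla\cdot(a\nabla u)=f$, with Dirichlet conditions, by Lagrange elements of fixed degree on a shape-regular simplicial mesh. Assume $a_KI\preceq a\preceq\vartheta a_KI$ on each element $K$, where the numbers $a_K>0$ are arbitrary.

Each element matrix has the constants as its kernel. Transformation to the reference element shows that it is within a factor $O(\vartheta)$ of a multiple of the Laplacian of the complete graph on its nodes; compare [3]. Hence (1.3a) holds with $\gamma=O(\vartheta)$. Theorem 3.1 then needs neither the mesh, nor the element matrices, nor the normalization of the basis.

**Schur complements.** Schur complementation preserves the order $\preceq$ and the cone $\mathcal H$. So if $A$ satisfies (1.3a), every Schur complement $S_A$ satisfies it with the same $\gamma$. The sparse approximation of $S_A$, which is an input to the theory of [19], can thus be computed from products with $S_A$, up to a factor $O(\gamma\ell^{10})$. This holds for every choice of coarse unknowns, and no sparsity pattern has to be supplied.

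**Operators of fractional or negative order.** If $K\in\mathcal H$ is SPD and $0<s<1$, then

$$K^s=\frac{\sin\pi s}{\pi}\int_0^\infty(K^{-1}+\mu I)^{-1}\mu^{-s}\,d\mu .$$

The cone $\mathcal H$ is closed and convex, so (5.2) shows that $K^s\in\mathcal H$. (For M-matrices this is classical; see [9, 11].) Theorem 3.1 therefore applies to every operator that is within a factor $\gamma$ of $K^s$, for some SPD $K\in\mathcal H$ and some $s\in[-1,1]$. Neither $K$ nor $s$ needs to be known, apart from the sign of $s$.
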